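# A phase transition in the worst-case rate of the double inertial subgradient extragradient method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the double inertial subgradient extragradient method for Lipschitz pseudomonotone variational inequalities in smooth, 2-uniformly convex Banach spaces with smoothness of power type $s\in[1,2]$. The value $s=1$ means that no uniform smoothness is assumed. For admissible parameters with anchoring weights $O(1/n)$, the smallest gap among the first $N$ iterates is $O(N^{-\kappa(s)})$, where $\kappa(s)=\max\{1/(6-2s),\,1-1/s\}$. The two expressions cross at $s=3/2$. We construct norms and monotone affine operators that attain this order, with a logarithmic loss at $s=3/2$ only. The examples cover harmonic or zero anchoring weights, constant relaxation, and inertial safeguards $O(n^{-1-\gamma})$ with $\gamma>0$. Their convexity and smoothness constants depend on these parameters but not on $N$.

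**Keywords.** Variational inequality, subgradient extragradient method, inertial terms, lower bound, modulus of smoothness, Banach space.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. The variational inequality problem asks for $x^*\in C$ such that
$$\langle x-x^*,Ax^*\rangle\ge0\qquad\forall x\in C.$$
Its solution set is denoted by $VI(C,A)$.

Korpelevich's extragradient method [8] uses two projections onto $C$ per iteration. Censor et al. [4] replaced the second by a projection onto a half-space. Cai et al. [3] carried this scheme to 2-uniformly convex spaces, Ma [9] made the step size self-adaptive, and Yao et al. [16] added two inertial terms in Hilbert spaces.

Ugwunnadi, Harbau, Ezugorie and Ezugorie [13] combined these devices with an anchoring step towards the origin. They state a strong convergence theorem, without a rate, for spaces that are 2-uniformly convex and merely smooth. Their proof uses uniform continuity of the duality mapping on bounded sets, which amounts to uniform smoothness. This leads us to ask how the speed of their method depends on the smoothness of the space.

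We measure accuracy by the gap
$$G(y)=\sup\{\langle y-x,Ay\rangle:\ x\in C,\ \|x-y\|\le1\},\qquad y\in C.$$
It vanishes exactly on $VI(C,A)$, and it equals $\|Ay\|$ when $C=E$.

The closest earlier result is due to Dang and Lan [5]. They obtained a best-iterate gap $O(N^{-1/2})$ for the non-Euclidean extragradient method when the mirror map is Lipschitz, which corresponds to $s=2$. Song et al. [11] reached the same order without that hypothesis, using a different algorithm. For monotone Euclidean problems, Golowich et al. [7] showed that $N^{-1/2}$ is the exact last-iterate order of the extragradient method, while Yoon and Ryu [17] obtained $O(1/N)$ for a variant with harmonic anchoring weights. Azizian et al. [2] related local rates of Bregman methods to the geometry near a solution.

Put
$$\kappa=\kappa(s)=\begin{cases}\dfrac1{6-2s},&1\le s\le 3/2,\\[2mm] 1-\dfrac1s,&3/2\le s\le2.\end{cases}$$
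Our contributions are as follows.

- Under Assumption 3.1, which requires anchoring weights $O(1/n)$, the best-iterate gap is $O(N^{-\kappa})$ (Theorem 3.5).
- For harmonic or zero anchoring weights, constant relaxation and safeguards $O(n^{-1-\gamma})$, the exponent $\kappa(s)$ cannot be improved over the spaces of smoothness type $s$ (Theorem 3.6). This holds for every $s\in[1,2]$, even for monotone affine operators on hyperplanes and arbitrarily small step sizes.
- For these parameters and $s>1$, any given larger exponent fails on a single problem in a space isomorphic to a Hilbert space (Corollary 3.7).

The upper bound applies Nemirovski's telescoping argument [10] on short windows of iterations. For the lower bound we prescribe a trajectory and fit a norm to it. Fitting a convex function to a trajectory is the method of Taylor et al. [12], and choosing the Bregman geometry adversarially appears in Dragomir et al. [6].

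Section 2 collects the tools. Section 3 states the results and proves the upper bound, and Section 4 constructs the examples.

## 2. Preliminaries

Let $E$ be smooth and 2-uniformly convex, with normalized duality mapping $J$. Alber's functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
We write $E\in\mathcal E(\alpha,s,Q)$ if
$$\phi(x,y)\ge\alpha\|x-y\|^2\qquad(x,y\in E),\tag{2.1}$$
$$\|Jx-Jy\|\le Q\|x-y\|^{s-1}\qquad(\|x\|,\|y\|\le1,\ x\neq y).\tag{2.2}$$
Inequality (2.1) holds for some $\alpha>0$ by [14]. For $s=1$, (2.2) always holds with $Q=2$.

For $s>1$, put $q=s/(s-1)$. Then (2.2) is equivalent to $s$-uniform smoothness of $E$, and to $q$-uniform convexity of $E^*$, with constants depending only on each other and on $s$ (see [14, 15]). By homogeneity, (2.2) extends to every bounded set with a different constant.

For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ minimizes $\phi(\cdot,x)$ over $D$. We use two standard properties [1]:

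- **(P1)** $\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle$.
- **(P2)** $y=\Pi_DJ^{-1}\xi$ if and only if $y\in D$ and $\langle x-y,\xi-Jy\rangle\le0$ for all $x\in D$.

The notation $f\lesssim g$ means $f\le Kg$ for a constant $K$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

**Lemma 2.1.** *Let $E\in\mathcal E(\alpha,s,Q)$.*

*(i) The function $\xi\mapsto\phi(x,J^{-1}\xi)$ is convex, and its square root is $\alpha^{-1/2}$-Lipschitz.*

*(ii) If $y=\Pi_DJ^{-1}\xi$ and $y'=\Pi_DJ^{-1}\xi'$, then $\|y-y'\|\le\|\xi-\xi'\|/\alpha$ and $\phi(y,y')\le2\|\xi-\xi'\|^2/\alpha$.*

*(iii) If $s>1$, then $\|Jx-Jy\|^q\lesssim\phi(x,y)$ on bounded sets.*

*Proof.* (i) The function equals $\|x\|^2-2\langle x,\xi\rangle+\|\xi\|^2$. By (2.1), its gradient $2(J^{-1}\xi-x)$ has norm at most $2(\phi(x,J^{-1}\xi)/\alpha)^{1/2}$.

(ii) By (2.1) and (P2),
$$2\alpha\|y-y'\|^2\le\phi(y,y')+\phi(y',y)=2\langle y-y',Jy-Jy'\rangle\le2\langle y-y',\xi-\xi'\rangle.$$

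(iii) Let $d=\|Jx-Jy\|$, and let $e$ be a unit vector norming $Jx-Jy$. For $0\le t\le1$, (2.2) gives
$$0\le\phi(x-te,y)\le\phi(x,y)-2td+Kt^s.$$
Take $t$ to be a small constant multiple of $d^{q-1}$. □

## 3. Main Results

**Assumption 3.1.**

- **(A1)** $E\in\mathcal E(\alpha,s,Q)$, and $C\subset E$ is closed and convex.
- **(A2)** $A:E\to E^*$ is $L$-Lipschitz, and $x^*\in VI(C,A)$. Moreover, $A$ is pseudomonotone on $C$: for $x,y\in C$, $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$.
- **(A3)** $0<\mu<\alpha$ and $0<\beta\le\beta_n\le1$.
- **(A4)** $\alpha_n\in[0,1)$, $\tau_n\ge0$ and $\alpha_n+\tau_n=O(1/n)$. Either $\tau_n=O(\alpha_n)$ or $\sum\tau_n<\infty$.

**Algorithm 3.2** ([13]). Choose $x_0,x_1\in E$ and $\lambda_1>0$.

**Step 1.** Choose $\theta_n,\delta_n\ge0$ with $\max\{\theta_n,\delta_n\}\|Jx_n-Jx_{n-1}\|\le\tau_n$. Set
$$Jz_n=Jx_n+\delta_n(Jx_n-Jx_{n-1}),\qquad Jw_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}).$$

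**Step 2.** Compute
$$\begin{aligned}
y_n&=\Pi_CJ^{-1}(Jw_n-\lambda_nAw_n),\\
\mathcal T_n&=\{x:\langle x-y_n,Jw_n-\lambda_nAw_n-Jy_n\rangle\le0\},\\
u_n&=\Pi_{\mathcal T_n}J^{-1}(Jw_n-\lambda_nAy_n),\\
Jx_{n+1}&=(1-\beta_n)Jz_n+\beta_n(1-\alpha_n)Ju_n.
\end{aligned}$$

**Step 3.** Set
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu(\|w_n-y_n\|^2+\|u_n-y_n\|^2)}{2\langle u_n-y_n,Aw_n-Ay_n\rangle}\Big\}$$
if the denominator is positive, and $\lambda_{n+1}=\lambda_n$ otherwise.

The denominator is printed with the opposite sign in [13]. We use the sign required by the analysis there, and our examples work with either sign. We define $A$ on all of $E$ because $w_n$ may leave $C$. We omit the stopping test, which is met only at a solution.

Until the end of the proof of Theorem 3.5, constants depend only on $\alpha,s,Q,L,\mu,\lambda_1,\beta$, the sequences $(\alpha_n),(\tau_n)$, and bounds for $\|x_0\|,\|x_1\|,\|x^*\|,\|Ax^*\|$. Put
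$$e_n=\phi(u_n,y_n)+\phi(y_n,w_n).$$
The first lemma is the usual one-step estimate (cf. [9, 13]).

**Lemma 3.3.** *Under Assumption 3.1, $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, and for every $x\in C$,*
$$\phi(x,u_n)\le\phi(x,w_n)-\Big(1-\frac{\mu\lambda_n}{\alpha\lambda_{n+1}}\Big)e_n-2\lambda_n\langle y_n-x,Ay_n\rangle.$$

*Proof.* The quotient in Step 3 is at least $\mu/L$. Since $C\subset\mathcal T_n$, (P1) and (P2) give
$$\phi(x,u_n)\le\phi(x,w_n)-\phi(u_n,w_n)+2\lambda_n\langle x-u_n,Ay_n\rangle.$$
Since $u_n\in\mathcal T_n$, (P1) gives $\phi(u_n,w_n)\ge e_n-2\lambda_n\langle u_n-y_n,Aw_n\rangle$. Finally, Step 3 and (2.1) give $2\langle u_n-y_n,Aw_n-Ay_n\rangle\le\mu e_n/(\alpha\lambda_{n+1})$. Combine the three inequalities. □

Call $n$ *exceptional* if $\lambda_{n+1}<2\mu\lambda_n/(\alpha+\mu)$. Since $\mu<\alpha$ and $\lambda_n$ is bounded below, the number of exceptional indices is bounded by a constant. At all other indices,
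$$1-\frac{\mu\lambda_n}{\alpha\lambda_{n+1}}\ge\frac12\Big(1-\frac\mu\alpha\Big).$$
Put $t_n=1$ if $n$ is exceptional and $t_n=1/n$ otherwise. Let $\sigma_n=\sqrt{e_n}+t_n$.

**Lemma 3.4.** *Under Assumption 3.1, all iterates are bounded by a constant, and*
$$\phi(y_n,x_n)+\phi(y_n,x_{n+1})\lesssim\sigma_n^2.\tag{3.1}$$
*Moreover, there are $c,K>0$ such that, for $x$ in a given bounded subset of $C$,*
$$\phi(x,x_{n+1})\le\phi(x,x_n)-ce_n-2\beta_n\lambda_n\langle y_n-x,Ay_n\rangle+Kt_n.\tag{3.2}$$

*Proof.* Let $\Gamma_n=\phi(x^*,x_n)^{1/2}$. Pseudomonotonicity gives $\langle y_n-x^*,Ay_n\rangle\ge0$. If $n$ is not exceptional, Lemmas 2.1(i) and 3.3 yield
$$\Gamma_{n+1}^2\le(1-\alpha_n\beta_n)(\Gamma_n+\tau_n/\sqrt\alpha)^2+\alpha_n\beta_n\|x^*\|^2.$$
Hence $\Gamma_{n+1}\le\max\{\Gamma_n+\tau_n/\sqrt\alpha,\|x^*\|\}$. When $\tau_n=O(\alpha_n)$, we also get
$$\Gamma_{n+1}^2\le\Gamma_n^2-\alpha_n\beta_n(\Gamma_n^2-K\Gamma_n-K),$$
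and so $\Gamma_{n+1}\le\max\{\Gamma_n,K'\}$.

For every $n$, (P2) shows that
$$x^*=\Pi_CJ^{-1}(Jx^*-\lambda_nAx^*),\qquad y_n=\Pi_{\mathcal T_n}J^{-1}(Jw_n-\lambda_nAw_n).$$
Lemma 2.1(ii) therefore gives $\|y_n\|\lesssim1+\|w_n\|$ and
$$\phi(y_n,u_n)\lesssim\|w_n-y_n\|^2\lesssim e_n.\tag{3.3}$$
Thus $\Gamma_{n+1}\lesssim1+\Gamma_n$ at the exceptional indices. Boundedness follows in both cases of (A4).

Consequently,
$$Jw_n=Jx_n+O(1/n),\qquad Jx_{n+1}=(1-\beta_n)Jw_n+\beta_nJu_n+O(1/n).$$
Lemma 2.1(i) now gives (3.1) from (3.3), and (3.2) from Lemma 3.3. □

**Theorem 3.5.** *Under Assumption 3.1, Algorithm 3.2 satisfies*
$$\min_{1\le n\le N}G(y_n)\lesssim N^{-\kappa(s)}.$$

*Proof.* We may assume $N\ge4$. Summing (3.2) with $x=x^*$ gives $\sum_{N/2<n\le N}\sigma_n^2\lesssim1$.

Let $1\le M\le N/2$ be an integer. Some window $I=\{m,\dots,m+M-1\}\subset(N/2,N]$ has $\sum_I\sigma_n^2\lesssim M/N$, and hence $\sum_I\sigma_n\lesssim M/\sqrt N$. By (3.1) and (2.1),
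$$\|x_{m+M}-x_m\|+\max_{n\in I}\|y_n-y_m\|\lesssim M/\sqrt N.$$
For $n\in I$ and $x\in C$ with $\|x-y_m\|\le1$, it follows that
$$\langle y_n-x,Ay_n\rangle\ge\langle y_m-x,Ay_m\rangle-KM/\sqrt N.$$
Sum (3.2) over $I$. Since $\beta_n\lambda_n$ is bounded below, Lemma 2.1(i) gives
$$G(y_m)\lesssim\frac{\|Jx_{m+M}-Jx_m\|}{M}+\frac M{\sqrt N}.\tag{3.4}$$

By (2.2), the first term is $O(M^{-1}(M/\sqrt N)^{s-1})$. The choice $M=\lfloor N^{(2-s)/(6-2s)}\rfloor$ gives the bound $N^{-1/(6-2s)}$.

If $s>1$, we may instead take $M=1$. Then (3.1) and Lemma 2.1(iii) give $\|Jx_{m+1}-Jx_m\|\lesssim\sigma_m^{2/q}\lesssim N^{-1/q}$. So (3.4) also gives the bound $N^{-(1-1/s)}$. □

For the lower bound we use the safeguard rule of [13], with arbitrary prescribed caps $\hat\theta_n,\hat\delta_n\ge0$:
$$\theta_n=\min\Big\{\hat\theta_n,\frac{\tau_n}{\|Jx_n-Jx_{n-1}\|}\Big\},\qquad
\delta_n=\min\Big\{\hat\delta_n,\frac{\tau_n}{\|Jx_n-Jx_{n-1}\|}\Big\}.\tag{3.5}$$
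The caps are used when $x_n=x_{n-1}$. Put
$$r(t)=\begin{cases}t^{-\kappa(s)},&s\ne3/2,\\ (t\log(t+2))^{-1/3},&s=3/2.\end{cases}$$

**Theorem 3.6.** *Let $s\in[1,2]$, $\beta\in(0,1]$, $b\ge0$, $0\le a<1+b$ and $\gamma>0$. There are $\alpha,Q,K_0>0$, depending only on these numbers, with the following property.*

*Fix $\lambda_1,\mu,L>0$, and consider Algorithm 3.2 with (3.5) and*
$$\beta_n=\beta,\qquad\alpha_n=\frac a{n+b},\qquad\tau_n=O(n^{-1-\gamma}).$$
*There are $c,R>0$ such that for every $N$ one can find*

- *a finite-dimensional $E\in\mathcal E(\alpha,s,Q)$ whose norm is $K_0$-equivalent to a Euclidean norm,*
- *an affine hyperplane $C$ and a monotone affine $L$-Lipschitz operator $A:E\to E^*$,*
- *points $x_0=x_1\in C$ and $x^*\in VI(C,A)$ with $\|x_1\|,\|x^*\|,\|Ax^*\|\le R$,*

*for which the step size stays equal to $\lambda_1$ and*
$$G(y_n)\ge c\max\{r(N),\,n^{-\gamma}r(n)\}\qquad(1\le n\le N).$$

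When $\mu<\alpha$, these examples satisfy Assumption 3.1 with constants independent of $N$. Thus the order in Theorem 3.5 is attained for $s\ne3/2$, and it is attained within a factor $(\log N)^{1/3}$ for $s=3/2$. The weights $\alpha_n=1/(5n+2)$ from the experiment in [13] are covered.

**Corollary 3.7.** *Let $s>1$, and take the parameters of Theorem 3.6. There are a space $E\in\mathcal E(\alpha,s,Q)$ isomorphic to a Hilbert space, a solvable monotone affine $L$-Lipschitz problem in $E$, and starting points such that $G(y_n)\ge c\,n^{-\gamma}r(n)$ for all $n\ge1$.*

## 4. The Worst-Case Example

In this section $|\cdot|$ is a Hilbert norm, and $\pi:\mathbb R\times H\to H$ is the coordinate projection. The first lemma fits a norm to finitely many primal and dual points.

**Lemma 4.1.** *For each $c\in(0,1/2]$ there are $\Lambda,K\ge1$ with the following property. Let $2\le q<\infty$, and let $H$ be a finite-dimensional Hilbert space. Suppose that $X_n,Y_n\in H$ and $f_n\in\mathbb R$, $0\le n\le N$, satisfy $X_0=Y_0=0$, $f_0=0$, $|X_n|,|Y_n|\le1/c$, and*
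$$D_{mn}:=f_n-f_m-\langle X_n-X_m,Y_m\rangle\ge c|X_n-X_m|^2+(c|Y_n-Y_m|)^q\tag{4.1}$$
*for all $m,n$. Then $\mathbb R\times H$ has a norm, $K$-equivalent to $|\cdot|$ and of class $\mathcal E(1/K,q/(q-1),Q)$ with $Q=Q(c,q)$, such that the points $\bar y_n=(\Lambda,X_n)$ satisfy*
$$\pi J\bar y_n=Y_n,\qquad\phi(\bar y_n,\bar y_m)=2D_{mn}.$$
*The norm depends continuously on the data $(X_n,Y_n,f_n)$.*

*Proof.* Constants depend only on $c$ unless stated otherwise. Write $\Delta X=X_n-X_m$ and $\Delta Y=Y_n-Y_m$. Put $Y_n'=Y_n-cX_n$ and $f_n'=f_n-c|X_n|^2/2$. For the primed data, the left side of (4.1) becomes
$$D'_{mn}=D_{mn}-\tfrac c2|\Delta X|^2\ge\tfrac c2|\Delta X|^2+(c|\Delta Y|)^q.$$
From $D'_{mn},D'_{nm}\ge0$ we get $|f_n'-f_m'|\lesssim|\Delta X|$. In particular, $f'_n$ and $D'_{mn}$ are bounded.

For large $\Lambda$, define
$$\nu_n=(\Lambda^2+2f_n')^{1/2},\qquad
\zeta_n=\Big(\frac{\nu_n^2-\langle X_n,Y_n'\rangle}{\Lambda},\,Y_n'\Big),$$
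and let $\hat y_n=\bar y_n/\nu_n$ and $\hat\zeta_n=\zeta_n/\nu_n$. Direct calculation gives
$$1-\langle\hat y_n,\hat\zeta_m\rangle=\frac{D'_{mn}-(\nu_m-\nu_n)^2/2}{\nu_m\nu_n},\qquad|\nu_m-\nu_n|\lesssim\frac{|\Delta X|}\Lambda.$$
We can therefore fix $\Lambda$ and $K_1$, depending only on $c$, such that $|\hat y_n|,|\hat\zeta_n|\le2$ and
$$0\le\langle\hat y_n,\hat\zeta_m\rangle\le1-\frac{D'_{mn}}{2\Lambda^2},\qquad
|\hat\zeta_m-\hat\zeta_n|\le\frac{K_1}\Lambda\max\{|\Delta X|,|\Delta Y|\}.$$

Let $P_n\zeta=\zeta-\langle\hat y_n,\zeta\rangle\hat\zeta_n$. This operator has norm at most $5$ and annihilates $\hat\zeta_n$. With $c_1=c/(10K_1)$, set
$$\mathcal N_n(\zeta)=\big(|\langle\hat y_n,\zeta\rangle|^q+(c_1|P_n\zeta|)^q\big)^{1/q},\qquad\mathcal N=\max_n\mathcal N_n.$$
These norms are equivalent to $|\cdot|$ with constants independent of $q$. Since $c|\Delta X|/2\le1$,
$$(c_1|P_n\hat\zeta_m|)^q\le\Big(\frac c{2\Lambda}\max\{|\Delta X|,|\Delta Y|\}\Big)^q\le\frac{D'_{mn}}{2\Lambda^2}.$$
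Hence $\mathcal N(\hat\zeta_m)=1$ for every $m$.

Each $\mathcal N_n$ satisfies Clarkson's inequality
$$\mathcal N_n\Big(\frac{\zeta+\zeta'}2\Big)^q+\mathcal N_n\Big(\frac{\zeta-\zeta'}2\Big)^q\le\frac{\mathcal N_n(\zeta)^q+\mathcal N_n(\zeta')^q}2.$$
As $\mathcal N_n\gtrsim\mathcal N$, the norm $\mathcal N$ is $q$-uniformly convex with a constant depending only on $c,q$. Its dual norm $\|\cdot\|_1$ is therefore smooth, and the duality mapping $J_1$ of $\|\cdot\|_1$ satisfies (2.2).

We have $\|\bar y_n\|_1\le\nu_n$, $\mathcal N(\zeta_n)=\nu_n$ and $\langle\bar y_n,\zeta_n\rangle=\nu_n^2$. Thus $\|\bar y_n\|_1=\nu_n$ and $J_1\bar y_n=\zeta_n$.

Finally, put $\|x\|^2=\|x\|_1^2+c|x|^2$. Then $J=J_1+cI$, $\phi(x,y)\ge c|x-y|^2$ and $\|\bar y_n\|^2=(1+c)\Lambda^2+2f_n$. All the assertions follow, continuity being clear from the formulas. □

The next lemma provides an approximate orbit that moves at speed $T^{-1/2}$ while the operator has size of order $r(T)$. The threshold $s=3/2$, that is $q=3$, enters through the sum (4.2). Put $h_T(k)=\min\{1,|k|/\sqrt T\}$.

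**Lemma 4.2.** *Let $\varepsilon>0$ be sufficiently small in terms of $s,\beta$, and let $T\ge\varepsilon^{-2}$. There are a real Hilbert space, a skew-adjoint operator $B$ of norm $O(\varepsilon)$, and bounded sequences $X_n,Y_n,Z_n$ with the following properties. All constants depend only on $s,\beta$.*

*(i) $|X_m-X_n|\lesssim h_T(m-n)$ and $|BX_n|\ge\varepsilon r(T)$.*

*(ii) $|Z_{n+1}-Z_n+\beta BX_n|\lesssim1/T$ and $|Z_n-BX_n-Y_n|\lesssim\varepsilon/\sqrt T$.*

*(iii) $\langle X_n,Y_n\rangle$ is nonnegative and independent of $n$. The quantity $P(m,n)=\langle X_m-X_n,Y_m\rangle$ satisfies*
$$h_T(m-n)^2\lesssim P(m,n)\lesssim|m-n|^4/T.$$

*(iv) If $s>1$, then $|Y_m-Y_n|^q\lesssim P(m,n)$.*

*Proof.* Regard $\mathcal H=L^2([1,2];\mathbb C)$ as a real Hilbert space, and let $U(t)$ be the function $z\mapsto e^{itz}$. Then
$$|U(t)-U(t')|\asymp\min\{1,|t-t'|\},\qquad
\Psi(t):=2\int_1^2(1-\cos tz)^2\,dz\asymp\min\{1,t^4\}.$$
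Write $r=r(T)$, $M=r\sqrt T$ and $\vartheta=1/\beta-1/2$. Note that $M\ge1$ and $rM\le1$. We take the orthogonal sum of three kinds of components.

*The slow component.* On $\mathcal H$, let $B$ be multiplication by $-iz/(\beta\sqrt T)$, and put
$$X_n=Y_n=U(n/\sqrt T),\qquad Z_n=Y_n+BX_n.$$
This component satisfies (ii) by Taylor's formula. It contributes $\frac12|X_m-X_n|^2\asymp h_T(m-n)^2$ to $P(m,n)$.

The remaining components follow a common rule. For $0<\omega\le1$, put $m_\omega(z)=2\sin(\omega z/2)\asymp\omega$. If $\beta BX_n=-im_\omega gU(\omega n)$ on a copy of $\mathcal H$, where $g$ is a bounded function, we set
$$Z_n=gU(\omega(n-\tfrac12)),\qquad Y_n=gU(\omega(n+\vartheta))$$
on that copy. Then $Z_{n+1}-Z_n+\beta BX_n=0$, and Taylor's formula gives
$$|Z_n-BX_n-Y_n|\lesssim\omega^2\|g\|_\infty.$$

*The residual component.* On $\mathcal H\oplus\mathcal H$, put
$$X_n=(rU(n/M),0),\qquad B(x,x')=\varepsilon(-x',x).$$
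The rule applies with $\omega=1/M$ and $g=(0,i\beta\varepsilon r/m_\omega)$, so that $\|g\|_\infty\lesssim\varepsilon rM$. This component is bounded and satisfies (i) and (ii). It contributes nothing to $\langle X_n,Y_m\rangle$, and its increments satisfy
$$|Y_m-Y_n|\lesssim\varepsilon r\min\{|m-n|,M\}.$$
For $s=1$ the proof is complete.

*The smoothing components.* Let $s>1$. For each power of two $W\in[2,2M]$, put $c_W=(r^qW^{q-1})^{1/2}$. Then
$$\sum_W\frac{c_W^2}{W^2}=r^q\sum_WW^{q-3}\lesssim\frac1T.\tag{4.2}$$
To see this, consider three cases.

- If $q<3$, then $r^q=1/T$ and the sum of powers is bounded.
- If $q=3$, then $r^3=1/(T\log(T+2))$ and there are $O(\log T)$ terms.
- If $q>3$, then $\kappa=(q-1)/(4q-6)$, so $r^qM^{q-3}=1/T$.

For each $W$, take a copy of $\mathcal H\oplus\mathcal H$ and put
$$X_n=c_W\big(U(n/W),U(2n/W)\big).$$
Let $B$ be multiplication by $-(i\varepsilon W/\beta)(4m_{1/W},-m_{2/W})$. It is skew-adjoint, with norm $O(\varepsilon)$. The rule applies with $g=\varepsilon Wc_W(4,-1)$.

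By (4.2), $\sum c_W^2\lesssim r^2$ and $\sum W^2c_W^2\lesssim r^2M^2\le1$. These bounds and (4.2) show that the sum of the smoothing components is bounded, satisfies (ii), and obeys
$$|X_m-X_n|\lesssim h_T(m-n),\qquad|Y_m-Y_n|\lesssim\varepsilon r\min\{|m-n|,M\}.$$

Since $4\cos t-\cos2t=3-2(1-\cos t)^2$, the smoothing components contribute
$$\varepsilon\sum_W(rW)^q\big[3-\Psi((m-n+\vartheta)/W)\big]$$
to $\langle X_n,Y_m\rangle$. Their contribution to $P(m,n)$ is therefore $\varepsilon[S(m-n+\vartheta)-S(\vartheta)]$, where, by (4.2),
$$0\le S(t):=\sum_W(rW)^q\Psi(t/W)\lesssim t^4/T.$$
For small $\varepsilon$, the slow component absorbs $\varepsilon S(\vartheta)$. This proves (iii), and for $k=m-n\ne0$ it gives
$$P(m,n)\gtrsim h_T(k)^2+\varepsilon S(k+\vartheta).$$

If $|k|\ge2\vartheta+2$, a single term with $W\asymp\min\{|k|,M\}$ gives $S(k+\vartheta)\gtrsim(r\min\{|k|,M\})^q$. For the other nonzero $k$, we have $(r|k|)^q\lesssim1/T\le h_T(k)^2$. Together with the bounds on the increments of $Y$, this proves (iv). □

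We also need an exact scalar orbit that moves at a steady speed. We call it a *clock*.

**Lemma 4.3.** *Let $T\ge4$, and take $\alpha_n,\beta$ as in Theorem 3.6. Put $X_0=Z_0=Z_1=0$ and, for $n\ge1$,*
$$X_n=Z_n+\frac{1-Z_n}T,\qquad Z_{n+1}=(1-\beta)Z_n+\beta(1-\alpha_n)X_n.$$
*Then $0\le X_n\le\min\{1,n/T\}$ and $0\le X_{n+1}-X_n\lesssim1/\max\{n,T\}$. Moreover, $X_{n+1}-X_n\gtrsim1/T$ for $0\le n\le T/2$. The constants depend only on $a,b,\beta$.*

*Proof.* Both sequences lie in $[0,1]$, and $X_1=1/T$. For $n\ge1$, let $\Delta_n=Z_{n+1}-Z_n$. Then $X_{n+1}-X_n=(1-1/T)\Delta_n$ and $\Delta_1=\beta(1-\alpha_1)/T$. Also,
$$\Delta_n=\beta\big[(1-Z_n)/T-\alpha_nX_n\big],\tag{4.3}$$
$$\Delta_{n+1}=\big[1-\beta+\beta(1-\alpha_{n+1})(1-1/T)\big]\Delta_n+\beta(\alpha_n-\alpha_{n+1})X_n.\tag{4.4}$$
Thus $0\le\Delta_n\le1/T$. Iterating (4.4) from $\lfloor n/2\rfloor$ gives
$$\Delta_n\lesssim T^{-1}e^{-\beta n/(2T)}+1/n\lesssim1/n.$$

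Now let $2\le n\le T/2$. If $a=0$, the lower bound follows from (4.3). Suppose $a>0$. Either $X_n\ge n/(8aT)$, or (4.3) gives $\Delta_m\ge\beta/(4T)$ for all $n/2\le m\le n$. In both cases $X_n\gtrsim n/T$.

Iterate (4.4) from $\lfloor n/2\rfloor$ again. The products of the brackets are bounded below in this range, so
$$\Delta_n\gtrsim\sum_{\lfloor n/2\rfloor\le m<n}\frac1{m^2}\cdot\frac mT\gtrsim\frac1T.\qquad\square$$

### Proof of Theorem 3.6

Decreasing $\gamma$ strengthens the assertion. We therefore assume that $\gamma\le1/2$, and that $\gamma<a\beta$ if $a>0$. We use two small numbers: $\eta$, fixed in Step 2, and $\varepsilon$, fixed in Steps 3 and 4. Implicit constants depend only on $s,a,b,\beta,\gamma$.

**Step 1. The prescribed trajectory.** Let $T_0=\lceil\varepsilon^{-2}\rceil$ and $T_j=2^jT_0$. It suffices to treat $N\ge T_0$. The index $j$ runs from $0$ to the first value with $T_j\ge2N$. Put
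$$\rho(t)=\max\{t^{-\gamma},(t/N)^\kappa\},\qquad\rho_j=\rho(T_j),\qquad
v_n=\frac{\rho(\max\{n,T_0\})}{\max\{n,T_0\}}.$$
The function $t^\gamma\rho(t)$ is nondecreasing, and $\rho(t)/\sqrt t$ is nonincreasing. The sequence $(\rho_j)$ is the maximum of two geometric sequences. Hence its sum over any interval of indices is comparable to the largest term, and $\sum\rho_j\lesssim1$.

Let $\chi$ be the continuous function that vanishes outside $[1/2,4]$, equals $1$ on $[1,2]$, and is affine on the two remaining intervals. Put $\chi_j(n)=\chi(n/T_j)$. For each $n$, at most three of these numbers are nonzero.

Let $(H_j,B_j,X^j_n,Y^j_n,Z^j_n,P_j)$ come from Lemma 4.2 with $T=T_j$. We may take $H_j$ finite-dimensional by compressing $B_j$ to the span of $X^j_n,Y^j_n,Z^j_n,B_jX^j_n$, $0\le n\le N+1$.

Let $H$ be the orthogonal sum of the spaces $H_j$ and of one real coordinate for each $j$. Define $X_n,Y_n,Z_n\in H$ and an affine map $F:H\to H$ as follows.

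- On the $j$th real coordinate, $X_n$ and $Z_n$ are $\rho_j$ times the sequences of Lemma 4.3 with $T=T_j$. Here $Y_n=X_n$ and $F(t)=(t-\rho_j)/(T_j-1)$.
- On $H_j$, put $(X_n,Y_n,Z_n)=\eta\rho_j\chi_j(n)(X_n^j,Y_n^j,Z_n^j)$ and $F=B_j$.

The sequences are bounded. The map $F$ is monotone and $O(\varepsilon)$-Lipschitz, and it has a zero $X^*$ with $|X^*|\lesssim1$.

Write $X_n^{\rm c}$ for the part of $X_n$ in the real coordinates. For $0\le m,n\le N$, define
$$\ell(m,n)=\sum_{\min\{m,n\}\le k<\max\{m,n\}}v_k,\qquad
d_n^2=v_n^2+\eta^2\sum_j\frac{\rho_j^2\chi_j(n)^2}{T_j},$$
$$R_{mn}^2=|X_m^{\rm c}-X_n^{\rm c}|^2+\eta^2\sum_j\rho_j^2\big(\chi_j(m)^2+\chi_j(n)^2\big)h_{T_j}(m-n)^2.$$
We claim that
$$\sum_j\rho_j|\chi_j(m)-\chi_j(n)|\lesssim\ell(m,n)\lesssim|X_m^{\rm c}-X_n^{\rm c}|.\tag{4.5}$$
The first inequality holds because $\chi_j(k+1)\ne\chi_j(k)$ only when $T_j\asymp\max\{k,T_0\}$.

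For the second, group the indices $k$ by the least $j$ with $k\le T_j/2$. In group $j$ we have $v_k\asymp\rho_j/T_j$. By Lemma 4.3, the contribution of this group to $\ell(m,n)$ is at most a constant times the increment of the $j$th clock. Complete groups contribute $\asymp\rho_j$, and at most two groups are incomplete. Thus $\ell(m,n)$ is comparable to its largest group contribution, which proves (4.5).

From (4.5), Lemma 4.2(i) and monotonicity of the clocks, we obtain
$$d_m+d_n+|X_k-X_n|\lesssim R_{mn}\lesssim1\tag{4.6}$$
whenever $m\ne n$ and $k$ lies between $m$ and $n$, endpoints included.

Put $f_n^0=\frac12\langle X_n,Y_n\rangle$, and let $D^0_{mn}$ be the left side of (4.1) for $(X_n,Y_n,f^0_n)$. Then
$$D^0_{mn}=\tfrac12|X_m^{\rm c}-X_n^{\rm c}|^2+\eta^2\sum_j\rho_j^2\Big[\tfrac12\langle X^j_0,Y^j_0\rangle(\chi_j(m)-\chi_j(n))^2+\chi_j(m)\chi_j(n)P_j(m,n)\Big].\tag{4.7}$$
By (4.5),
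$$|Y_m-Y_n|\lesssim|X_m^{\rm c}-X_n^{\rm c}|+\eta\sum_j\rho_j\min\{\chi_j(m),\chi_j(n)\}|Y_m^j-Y_n^j|,$$
and the last sum has at most three nonzero terms. Lemma 4.2(iii), (iv) and (4.5) now give
$$D^0_{mn}\gtrsim R_{mn}^2,\qquad\text{and}\qquad D^0_{mn}\gtrsim|Y_m-Y_n|^q\quad\text{if }s>1.\tag{4.8}$$

Finally, for $1\le n\le N$,
$$Z_{n+1}=(1-\beta\alpha_n)Z_n-\beta(1-\alpha_n)F(X_n)+O(\eta v_n),\tag{4.9}$$
$$Z_n-F(X_n)-Y_n=O(\varepsilon d_n).\tag{4.10}$$
Both errors vanish on the real coordinates. On $H_j$ the estimates follow from Lemma 4.2(ii), since $\chi_j$ is $O(1/T_j)$-Lipschitz and $\alpha_n\lesssim1/T_j$ on its support.

**Step 2. A family of norms.** Let $\mathcal K$ be the compact convex set of sequences $(i_n,p_n)_{n=1}^N$ in $H\times H$ with
$$|i_n|\le\eta v_n,\qquad|p_n|\le\eta d_n.$$
These vectors will account for the inertial terms and for the evaluation of $A$ at $w_n$. Given an element of $\mathcal K$, put $\xi_0=\xi_1=p_0=0$ and
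$$\xi_{n+1}=(1-\beta\alpha_n)\xi_n-\beta(1-\alpha_n)F(X_n)+i_n,\tag{4.11}$$
$$g_n=\xi_n-Z_n,\qquad\tilde Y_n=Y_n+g_n+p_n,\qquad
f_n=f_n^0+\sum_{k<n}\langle X_{k+1}-X_k,g_k\rangle.$$

We have $g_0=g_1=0$, and (4.9) gives $g_{n+1}=(1-\beta\alpha_n)g_n+O(\eta v_n)$. If $a>0$, the inequalities $v_m\le(n/m)^{1+\gamma}v_n$ for $1\le m\le n$ and $\gamma<a\beta$ give
$$|g_n|\lesssim\eta\sum_{1\le m<n}(m/n)^{a\beta}v_m\lesssim\eta nv_n.$$
Hence $|g_{n+1}-g_n|\lesssim\eta v_n$. This last estimate is immediate when $a=0$.

Let $D_{mn}$ be the left side of (4.1) for $(X_n,\tilde Y_n,f_n)$. Summation by parts gives
$$D_{mn}-D^0_{mn}=-\langle X_n-X_m,p_m\rangle+
\begin{cases}
\sum_{k=m+1}^{n}\langle X_n-X_k,g_k-g_{k-1}\rangle,&m<n,\\[1mm]
\sum_{k=n+1}^{m}\langle X_k-X_n,g_k-g_{k-1}\rangle,&m>n.
\end{cases}$$
By (4.5) and (4.6),
$$|D_{mn}-D^0_{mn}|\lesssim\eta R_{mn}^2,\qquad
|\tilde Y_m-\tilde Y_n|\le|Y_m-Y_n|+O(\eta R_{mn}).$$
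Using (4.8), fix $\eta$ so small that $\frac12D^0_{mn}\le D_{mn}\le2D^0_{mn}$. This choice depends only on $s,a,b,\beta,\gamma$, so constants may depend on $\eta$ from now on.

If $s>1$, the hypotheses of Lemma 4.1 now hold throughout $\mathcal K$, with $c$ independent of $N$ and $\varepsilon$.

If $s=1$, choose $c$, again independent of $N$ and $\varepsilon$, so that $|X_n|\le1/c$, $|\tilde Y_n|\le1/(4c)$ and $D_{mn}\ge2c|X_m-X_n|^2$. Then choose a finite $q\ge2$ with $2^{-q}\le\frac14\min_{m\ne n}D^0_{mn}$. The hypotheses hold again. This $q$ depends on $N$, but $\Lambda$ and $K$ in Lemma 4.1 do not depend on $q$, and (2.2) is automatic for $s=1$.

Thus each element of $\mathcal K$ gives a norm of the required class on $E=\mathbb R\times H$, with
$$\pi J\bar y_n=\tilde Y_n,\qquad\phi(\bar y_n,\bar y_m)=2D_{mn},\qquad\bar y_n=(\Lambda,X_n).$$

We need three upper estimates. For $0\le m<n\le N$,
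$$d_m\lesssim(n-m)d_n,\qquad D_{mn}\lesssim(n-m)^5d_n^2,\qquad|X_n|\lesssim nd_n.\tag{4.12}$$
The first holds because $d_n$ is nondecreasing on $[0,T_0]$ and $d_n\asymp\rho(n)/\sqrt n$ on $[T_0,N]$.

For the second, Lemma 4.3 bounds $|X^{\rm c}_{k+1}-X^{\rm c}_k|$ by $O(v_k)$ when $k\le T_0$, and by $O(1/k)$ when $k\ge T_0$. Both bounds are $O(d_k)$. Hence (4.5), (4.7) and Lemma 4.2(iii) give
$$D^0_{mn}\lesssim\Big(\sum_{k=m}^{n-1}d_k\Big)^2+(n-m)^4d_md_n\lesssim(n-m)^5d_n^2.$$
For the third, use $|X_n|\lesssim nv_n$ when $n\le T_0$, and $|X_n|\lesssim1\lesssim nd_n$ otherwise.

**Step 3. One of these norms produces the prescribed trajectory.** Assume for now that
$$\tau_n\le\varepsilon v_n\qquad(1\le n\le N).\tag{4.13}$$
Put $\lambda=\lambda_1$ and
$$C=\{\Lambda\}\times H,\qquad A(t,X)=\lambda^{-1}(\Lambda',F(X)),\qquad x_0=x_1=\bar y_0,$$
where $\Lambda'$ will be chosen in Step 4. The operator $A$ is monotone and affine, and $x^*=(\Lambda,X^*)$ is a solution.

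Run the algorithm with constant step $\lambda$ and with $\Pi_C$ in place of $\Pi_{\mathcal T_n}$. By (P2),
$$\pi Jy_n=\pi Jw_n-F(\pi w_n),\qquad\pi Ju_n=\pi Jw_n-F(\pi y_n).\tag{4.14}$$
A point $y\in C$ is determined by $\pi Jy$, because $J$ is strictly monotone. In particular, this run does not depend on $\Lambda'$. Define
$$i_n'=\pi\big[(1-\beta)(Jz_n-Jx_n)+\beta(1-\alpha_n)(Jw_n-Jx_n)\big],\qquad
p_n'=\pi Jy_n-Y_n-g_n.$$

For smooth strictly convex norms in finite dimensions, $J$, $J^{-1}$ and $\Pi_C$ are jointly continuous in the norm and the argument. The inertial vectors given by (3.5) are continuous as well. Projecting $i_n'$ and $p_n'$ onto the balls that define $\mathcal K$ therefore gives a continuous map $\mathcal K\to\mathcal K$. By Brouwer's theorem it has a fixed point, and we use the corresponding norm.

Since $|i_n'|\lesssim\tau_n\le\varepsilon v_n$, we have $i_n=i_n'$ for small $\varepsilon$. We prove by induction that, for $1\le n\le N$,
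$$y_n=\bar y_n,\qquad|F(\pi w_n)-F(X_n)|\le d_n.\tag{4.15}$$

Suppose that (4.15) holds at all earlier indices. Then (4.11) and (4.14) give $\pi Jx_n=\xi_n$. Put $u_0=y_0=\bar y_0$. For $m<n$, (4.14) and Lemma 2.1(ii) give
$$|\pi(Jy_m-Ju_m)|\le d_m,\qquad\phi(y_m,u_m)\lesssim d_m^2.$$
The vector $\bar y_n-y_m$ lies in $\{0\}\times H$. So (P1) and (4.12) yield
$$\phi(\bar y_n,u_m)\lesssim D_{mn}+d_m^2+|X_n-X_m|d_m\lesssim(n-m)^5d_n^2.\tag{4.16}$$

Unroll the relation $Jx_{m+1}=(1-\beta)Jx_m+\beta(1-\alpha_m)Ju_m+O(\tau_m)$. By (4.12) and (4.13),
$$Jw_n=\sum_{m=0}^{n-1}k_mJu_m+O(d_n),\qquad0\le k_m\le(1-\beta)^{n-1-m},$$
where $0^0=1$. The sum $k=\sum k_m$ satisfies $1-\alpha_1\le k\le1$ and $1-k\lesssim1/n$.

Let $w'=J^{-1}(k^{-1}\sum k_mJu_m)$. Convexity and (4.16) give $\phi(\bar y_n,w')\lesssim d_n^2$. Since $J^{-1}$ is homogeneous and Lipschitz, $\|w_n-kw'\|\lesssim d_n$. Consequently,
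$$\|w_n-k\bar y_n\|\lesssim d_n,\qquad|\pi w_n-X_n|\lesssim d_n+|X_n|/n\lesssim d_n.$$
It follows that $|F(\pi w_n)-F(X_n)|\lesssim\varepsilon d_n$. Also, by (4.10), (4.13) and (4.14),
$$p_n'=\pi(Jw_n-Jx_n)+\big(Z_n-F(X_n)-Y_n\big)+\big(F(X_n)-F(\pi w_n)\big)=O(\varepsilon d_n).$$

These constants do not depend on $n$, $N$ or $\varepsilon$. For sufficiently small $\varepsilon$, we obtain the inequality in (4.15) and $|p_n'|\le\eta d_n$. Hence $p_n=p_n'$, so $\pi Jy_n=\tilde Y_n=\pi J\bar y_n$. Therefore $y_n=\bar y_n$, and the induction is complete.

**Step 4. Return to Algorithm 3.2.** By Step 3, the points $w_n,y_n,u_n$, $n\le N$, are bounded independently of $N$. By (4.14), the vectors
$$Jw_n-\lambda Aw_n-Jy_n,\qquad Jw_n-\lambda Ay_n-Ju_n\tag{4.17}$$
both have the form $(t,0)$. Choose $\Lambda'$, independently of $N$, so that always $t\le-1$. Then $\mathcal T_n=[\Lambda,\infty)\times H$, and (P2) shows that $u_n$ is also the required projection onto $\mathcal T_n$.

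The Lipschitz constant of $A$ is $O(\varepsilon/\lambda)$. We take $\varepsilon$ small enough that it is at most $\min\{L,\mu/\lambda\}$. The adaptive rule then never changes the step. Thus the run in Step 3 is a run of Algorithm 3.2.

Since $C$ is a hyperplane, $G(y_n)\gtrsim|F(X_n)|/\lambda$. For $n\le T_0$, the clock with $j=1$ gives
$$|F(X_n)|\ge\frac{\rho_1}{2T_1}\ge\tfrac12T_1^{-1-\gamma},$$
a positive number independent of $N$. For $T_j\le n\le\min\{2T_j,N\}$, Lemma 4.2(i) gives
$$|F(X_n)|\ge\eta\varepsilon\rho_jr(T_j)\gtrsim\varepsilon\rho(n)r(n)\ge\varepsilon\max\{r(N),n^{-\gamma}r(n)\}.$$

It remains to remove (4.13). Since $v_n\ge T_0^{-2}n^{-1-\gamma}$, there is $t\ge1$, independent of $N$, such that the safeguards $\tau_n/t$ satisfy (4.13). Construct the example for these safeguards. Then replace $C$, $A$, $x_0,x_1$ by $tC$, $tA(\cdot/t)$, $tx_0,tx_1$. With safeguards $\tau_n$, all iterates and gaps are multiplied by $t$, while the Lipschitz constant and the step size are unchanged. ∎

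### Proof of Corollary 3.7

Let $(E_N,C_N,A_N)$ be the examples above, and take their ultraproduct $(E,C,A)$ along a free ultrafilter. The space $E$ is isomorphic to a Hilbert space, because the $E_N$ are uniformly isomorphic to Euclidean spaces.

The duality mappings of the $E_N$ are uniformly Hölder on bounded sets. They therefore induce a continuous selection of the duality mapping of $E$. Hence $E$ is smooth and satisfies (2.1) and (2.2). The operator $A$ is monotone, affine and $L$-Lipschitz, and the solutions $x^*_N$ define a solution.

For fixed $n$, the $n$th iterates are bounded in $N$ and so define points of $E$. The linear relations, the inertial vectors from (3.5), and the characterization (P2) of $y_n$ pass to the limit. The two vectors in (4.17) are positive multiples of each other, with norms bounded above and away from zero. So the characterization of $u_n$ passes to the limit too. The step remains constant, since the Lipschitz constant is at most $\mu/\lambda_1$.

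These points are therefore the iterates of Algorithm 3.2 in $E$. The gap of $y_n$ is at least the ultralimit of the gaps in $E_N$, which is at least $c\,n^{-\gamma}r(n)$. ∎

**Remark 4.4.** Both theorems remain valid with $\Pi_C$ in place of $\Pi_{\mathcal T_n}$. The proofs of Lemmas 3.3 and 3.4 apply with $C$ in place of $\mathcal T_n$, and Step 3 above treats this variant directly. Taking $a=0$, $\beta=1$ and no inertia gives the same bounds for the non-Euclidean extragradient method of [5, 10] with distance-generating function $\frac12\|\cdot\|^2$.

## 5. Conclusion

For harmonic or zero anchoring weights, constant relaxation and safeguards $O(n^{-1-\gamma})$, the worst-case best-iterate exponent of the method of [13] over smooth, 2-uniformly convex spaces of smoothness type $s$ is $\max\{1/(6-2s),1-1/s\}$. It equals $1/4$ without uniform smoothness, $1/3$ at the transition $s=3/2$, and $1/2$ at $s=2$. It is the same for monotone affine operators as for all Lipschitz pseudomonotone ones, and the two safeguarded inertial terms do not improve it.

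The examples use specially constructed norms, so they do not determine the rate in a prescribed space. They also do not cover anchoring weights that decay more slowly than $1/n$. At $s=3/2$, a factor $(\log N)^{1/3}$ remains between the two bounds.

## References

[1] Y. I. Alber. Metric and generalized projection operators in Banach spaces: properties and applications. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pages 15–50. Dekker, New York, 1996.

[2] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness. arXiv:2211.08043.

[3] G. Cai, A. Gibali, O. S. Iyiola, and Y. Shehu. A new double-projection method for solving variational inequalities in Banach spaces. *Journal of Optimization Theory and Applications*, 178:219–239, 2018.

[4] Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *Journal of Optimization Theory and Applications*, 148:318–335, 2011.

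[5] C. D. Dang and G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Computational Optimization and Applications*, 60:277–310, 2015.

[6] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 194:41–83, 2022.

[7] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In *Conference on Learning Theory*, 2020.

[8] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[9] F. Ma. A subgradient extragradient algorithm for solving monotone variational inequalities in Banach spaces. *Journal of Inequalities and Applications*, 2020:26, 2020.

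[10] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15:229–251, 2004.

[11] C. Song, Z. Zhou, Y. Zhou, Y. Jiang, and Y. Ma. Optimistic dual extrapolation for coherent non-monotone variational inequalities. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2103.04410.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

[13] G. C. Ugwunnadi, M. H. Harbau, M. O. Ezugorie, and I. G. Ezugorie. Modified double inertial subgradient extragradient method for solving variational inequality problems in Banach spaces. *Fixed Point Methods and Optimization*, 1(2):161–176, 2024.

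[14] H. K. Xu. Inequalities in Banach spaces with applications. *Nonlinear Analysis*, 16:1127–1138, 1991.

[15] Z. B. Xu and G. F. Roach. Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. *Journal of Mathematical Analysis and Applications*, 157:189–210, 1991.

[16] Y. Yao, O. S. Iyiola, and Y. Shehu. Subgradient extragradient method with double inertial steps for variational inequalities. *Journal of Scientific Computing*, 90:71, 2022.

[17] T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In *International Conference on Machine Learning*, 2021.
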